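# Backward-Stable Differentiation Through Black-Box Semidefinite Programming Solvers with Polylogarithmically Many Penalty Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantees for differentiating an optimization layer require nondegeneracy and strict complementarity, and a black-box solver ensures neither. Penalty-based differentiation still returns an answer at degenerate points, but the answer can have the wrong sign. We show that polylogarithmically many primal-dimensional positive definite systems suffice to differentiate any strongly convex quadratic program with semidefinite constraints in a backward-stable way. From an $\varepsilon$-accurate solution, and without another solver call, the method returns the Jacobian of a regular problem within $2\varepsilon$ of the input.

The underlying theorem concerns arbitrary spectrahedra. Any feasible $N\times N$ matrix can be converted into an extreme point, with right-hand side error $\varepsilon$, in $O(\log^3N\,\log(N/\varepsilon))$ rounds. Each round costs as much as one dense interior-point iteration. In particular, the Barvinok–Pataki rank bound is reached in polylogarithmically many rounds, where the previous bounds known to us are polynomial.

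## 1 Introduction

Optimization layers let a learning system enforce hard constraints. A practical design leaves the forward pass to a black-box solver and recovers gradients from the returned primal–dual pair. We consider the layer

$$
z^\star(p)=\arg\min_{z\in\mathbb R^n}\ \tfrac12 z^\top Pz+q^\top z\quad\text{s.t.}\quad D-\mathcal Cz\succeq0, \tag{1}
$$

with data $p=(P,q,\mathcal C,D)$ and $P\succ0$. Here $\mathbb S$ is the space of symmetric $N\times N$ matrices with a fixed block-diagonal pattern, $N\ge2$, $D\in\mathbb S$, and $\mathcal C:\mathbb R^n\to\mathbb S$ is linear. Blocks of size one give a quadratic program (QP). Equalities can be eliminated or written as pairs of inequalities.

For QPs, the dXPP method of Linghu, Liu and Deng (2026) replaces the Karush–Kuhn–Tucker (KKT) system by a symmetric positive definite (SPD) system with matrix $P+\delta^{-1}B^\top WB$. They prove consistency under linear independence of the active constraints (LICQ) and strict complementarity. They observe that the system stays solvable under degeneracy, and they leave broader convex programs open. This raises the question of whether such systems can deliver a valid derivative at every input, including conic ones.

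We answer it in the sense of backward error: the output should be the derivative of a nearby problem. The obstacle is the multiplier. Nondegeneracy forces it to be an extreme point of a spectrahedron, while solvers typically return a point in the relative interior. The classical route to an extreme point removes one unit of rank per linear solve. We instead use a random walk that shrinks the available directions simultaneously.

Our results are the following.

1. We compute an extreme point of any spectrahedron, up to a small change of its right-hand side, with polylogarithmically many SPD systems (Theorem 3.5). The count involves no condition number, and the output has an explicit nondegeneracy margin.
2. We deduce a backward-stable backward pass for (1) that assumes no constraint qualification, strict complementarity or active-set identification (Theorem 3.6).
3. We show that a single dXPP system can reverse the gradient of a smooth loss, and that forward accuracy at degenerate points is P-hard (Section 4).

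## 2 Related Work

**Differentiable Optimization.** KKT differentiation is used for QP layers by Amos and Kolter (2017) and for cone programs by Agrawal et al. (2019). Solver-agnostic methods include dQP (Magoon et al., 2025), dXPP, and the conic method dOPT (Yang et al., 2026). Their derivative guarantees rely on regularity at the solution. Zhao et al. (2026) assume LICQ and active-set identification for their main error bound. The sensitivity theory of regular semidefinite programs is classical (Shapiro, 1997; Alizadeh et al., 1997).

**Rank Reduction and Crossover.** Barvinok (1995) and Pataki (1998) showed that a feasible semidefinite system with $n$ equations has a solution of rank $r$ with $r(r+1)/2\le n$. The constructive proof takes up to $N$ sequential null-space steps (Lemon et al., 2016). Re-solving with a random objective takes $O(\sqrt N\log(1/\varepsilon))$ interior-point iterations. Random projection is parallel, but its rank grows polynomially in $1/\varepsilon$ and it does not give extremality (So et al., 2008). The polyhedral analogue is crossover (Megiddo, 1991; Ge et al., 2021; Liu and Lu, 2024), whose sequential nature remains a practical concern (Rothberg, 2025).

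**Weighted Barriers and Random Walks.** Several of our tools are borrowed.

- The potential is a matrix-weighted relative of the barriers of Vaidya (1996) and Lee and Sidford (2014).
- Steps shaped by a John ellipsoid appear in sampling (Chen et al., 2018), and walks that freeze variables appear in discrepancy theory (Lovett and Meka, 2012).
- The weight iteration extends that of Cohen et al. (2019), using a Golden–Thompson update as in Lin et al. (2021) and a concavity property due to Ando (1979).
- Lewis-type positions for matrix subspaces appear in Naor et al. (2018).

The midpoint inequality of Proposition 3.3, which handles noncommuting weights, is new as far as we know.

## 3 Method

We first recall the regular case, then construct the walk, and then state the main theorems.

The space $\mathbb S$ carries the Frobenius norm $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean or operator norm. For $Y\succeq0$ in $\mathbb S$, let $\Pi$ be the projector onto its range and put $\mathbb S_Y=\Pi\,\mathbb S\,\Pi$. For elements of $\mathbb S_Y$, identities, inverses and matrix functions are taken on the range of $Y$.

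### 3.1 Differentiating at Regular Points

The KKT conditions of (1) are

$$
Pz+q+\mathcal C^*Y=0,\qquad S=D-\mathcal Cz,\qquad Y,S\succeq0,\qquad YS=0. \tag{2}
$$

Call $p$ *regular* if (2) has a solution with $Y+S\succ0$ and with $\mathcal C^*$ injective on $\mathbb S_Y$. For a QP these conditions are strict complementarity and LICQ. At such a solution define

$$
\mathcal RE=YES^\dagger+S^\dagger EY,\quad \mathcal H=P+\mathcal C^*\mathcal R\mathcal C,\quad Bx=\Pi(\mathcal Cx)\Pi,\quad \Sigma=B\mathcal H^{-1}B^*.
$$

For a direction $\dot p$ in the data, set $e=\dot D-\dot{\mathcal C}z$ and $b=\mathcal C^*\mathcal Re-\dot Pz-\dot q-\dot{\mathcal C}^*Y$. The conic counterpart of the dXPP system is

$$
(\mathcal H+\delta^{-1}B^*B)\,\dot z_\delta=b+\delta^{-1}B^*(\Pi e\Pi). \tag{3}
$$

The following facts are standard, and Appendix A includes a proof.

**Proposition 3.1.** *The map $z^\star$ is defined and smooth near any regular $p$, and*

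$$
\|\dot z_\delta-\partial z^\star(p)\dot p\|\le\delta\,\|\mathcal H^{-1}\|\,\|B\|\,\|\Sigma^{-1}\|^2\,\|B\mathcal H^{-1}b-\Pi e\Pi\|_F .
$$

Strict complementarity can be restored by a small change of $D$. The real task is to obtain injectivity while keeping $\mathcal C^*Y$ almost fixed.

### 3.2 A Penalized Walk on the Multipliers

Let $\mathcal B:\mathbb S\to\mathbb R^n$ be linear with $\|\mathcal B\|\le1$, and let $Y_0\succeq0$ satisfy $\operatorname{tr}Y_0\le1$. A matrix $Y$ is an extreme point of $\{X\in\mathbb S: X\succeq0,\ \mathcal BX=\mathcal BY\}$ exactly when $\mathcal B$ is injective on $\mathbb S_Y$ (Pataki, 1998).

Let $\nu(Y,\lambda)$ be the number of eigenvalues at most $\lambda$ of the quadratic form $\|\mathcal B\Delta\|^2$ on $\mathbb S_Y$. By Courant–Fischer, $\nu$ cannot increase when $\lambda$ decreases or the range of $Y$ shrinks. Our goal is to drive it to zero.

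For $\varepsilon,\beta\in(0,\frac12)$, fix

$$
m=N^2,\quad \tau=\frac{\varepsilon}{4N},\quad R=\frac3\beta,\quad \rho=\frac m{\tau^2},\quad \Gamma=2+\log(\rho NR^2),\quad \eta=\frac1{20\sqrt{\log(24N)}},
$$

$$
J=\lceil3\log_2N\rceil,\qquad T=\lceil2000\,\Gamma/\eta^2\rceil,\qquad L=\lceil\log_2(3m/\beta)\rceil,
$$

$$
\lambda_0=\frac{\beta\varepsilon^2}{24T},\qquad \delta_\ell=\frac{\lambda_\ell}{m\rho},\qquad \lambda_{\ell+1}=\frac{\delta_\ell}{2NR^2}.
$$

The walk has $L$ phases, and phase $\ell$ uses the penalty parameter $\delta=\delta_\ell$. Steps have the form $\Delta=Y^{1/2}HY^{1/2}$ with $H\in\mathbb S_Y$. For a weight $W\succeq0$ in $\mathbb S_Y$, define the quadratic forms

$$
K(H)=\delta^{-1}\|\mathcal B(Y^{1/2}HY^{1/2})\|^2,\qquad Q_W(H)=\operatorname{tr}(WH^2)+K(H).
$$

When $Q_W$ is positive definite, let $G_W$ be the Gaussian on $\mathbb S_Y$ with density proportional to $e^{-Q_W/2}$, and put $V(W)=\mathbb E\,G_W^2$. Let $\operatorname{trunc}$ set all eigenvalues below $2\tau$ to zero.

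> **Algorithm 1: Penalized walk to an extreme point**
>
> Set $Y\leftarrow\operatorname{trunc}(Y_0)$. For each phase $\ell=0,\dots,L-1$, repeat $T$ times:
>
> 1. Set $W_0=\Pi/N$ and $W_{j+1}=\exp(\log W_j+\log V(W_j))$ for $j<J$. Put $\overline W=\frac1J\sum_{j<J}W_j$.
> 2. Draw $G=G_{\overline W}$. Set $H=\eta G$ if $\|\eta G\|\le\frac1{10}$, and $H=0$ otherwise.
> 3. Set $Y\leftarrow\operatorname{trunc}(Y+Y^{1/2}HY^{1/2})$. Abort if $\operatorname{tr}Y>R$.
>
> Return the last $Y$. If $Y=0$ at any time, the remaining steps do nothing.

Step 1 controls the variance of the step with little total weight. The proof is in Appendix B.

**Proposition 3.2.** *In phase $\ell$, we have $V(\overline W)\preceq2I$ and $\operatorname{tr}\overline W\le\nu(Y,\lambda_\ell)+1$.*

### 3.3 Potential Analysis and Main Results

Within a phase, consider the forms

$$
M(\Delta)=\delta^{-1}\|\mathcal B\Delta\|^2,\qquad A_{Y,\Omega}(\Delta)=\operatorname{tr}(Y^{-1}\Delta\Omega\Delta)+M(\Delta)
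$$

on $\mathbb S_Y$. With determinants taken in a Frobenius-orthonormal basis, define

$$
\Psi(Y)=\min_{0\preceq\Omega\in\mathbb S_Y}\big\{\operatorname{tr}(\Omega Y)-\log\det A_{Y,\Omega}\big\}+\log\det(M+\rho I). \tag{4}
$$

The algorithm never evaluates $\Psi$.

Under $W=Y^{1/2}\Omega Y^{1/2}$ we have $A_{Y,\Omega}(\Delta)=Q_W(H)$. So the objective in (4) is $\operatorname{tr}W-\log\det Q_W$ plus a constant. It is coercive and lower semicontinuous, and its gradient is $I-V(W)$. Hence a minimizer $W_*$ exists, and optimality gives

$$
V(W_*)\preceq I,\qquad \operatorname{tr}W_*=\operatorname{tr}(W_*V(W_*))\le\mathbb E\,Q_{W_*}(G_{W_*})\le m. \tag{5}
$$

The key fact is that a symmetric step lowers $\Psi$ in proportion to its weighted size. The proof is in Appendix C.

**Proposition 3.3.** *Let $H\in\mathbb S_Y$ with $\|H\|\le\frac1{10}$, and let $Y_\pm=Y^{1/2}(I\pm H)Y^{1/2}$. Then*

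$$
\tfrac12\big(\Psi(Y_+)+\Psi(Y_-)\big)\le\Psi(Y)-\tfrac1{50}\operatorname{tr}(W_*H^2).
$$

**Remark.** Keeping the old minimizer in (4) does not prove this. Take $Y=I_{k+1}$ and the limiting case where only the directions $H=e_0h^\top+he_0^\top$, with $h\perp e_0$, are allowed. Then $W_*=ke_0e_0^\top$ and $\operatorname{tr}(W_*H^2)=k\|h\|^2$, but the old minimizer certifies a decrease of only $O(\|h\|^2)$. The proof recovers the factor $k$ by rotating the weight against the step.

Appendix D converts this decrease into progress on $\nu$.

**Proposition 3.4.** *If phase $\ell$ starts at $Y$ and ends at $Y'$, then, conditionally on the past,*

$$
\mathbb E\big[\nu(Y',\lambda_{\ell+1})\,\mathbf 1_{\text{no abort}}\big]\le\tfrac12\,\nu(Y,\lambda_\ell).
$$

A *round* is one evaluation of $V(W)$ or one draw of $G_W$. It needs a single $n\times n$ SPD factorization (Section 3.4). The next two theorems are proved in Appendices E and F.

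**Theorem 3.5 (Extreme points).** *Let $\|\mathcal B\|\le1$, and let $Y_0\succeq0$ in $\mathbb S$ satisfy $\operatorname{tr}Y_0\le1$. Algorithm 1 uses*

$$
O\Big(\log^2N\cdot\log\frac N\beta\cdot\log\frac N{\varepsilon\beta}\Big)
$$

*rounds. With probability at least $1-\beta$, its output $Y\succeq0$ satisfies:*

1. *$\|\mathcal B(Y-Y_0)\|\le\varepsilon$, $\operatorname{range}Y\subseteq\operatorname{range}Y_0$, and $\operatorname{tr}Y\le3/\beta$.*
2. *$\|\mathcal B\Delta\|^2\ge\lambda_L\|\Delta\|_F^2$ for all $\Delta\in\mathbb S_Y$, where $\log(1/\lambda_L)=O\big(\log\frac N\beta\log\frac N{\varepsilon\beta}\big)$.*

*On this event $Y$ is an extreme point of $\{X\in\mathbb S:X\succeq0,\ \mathcal BX=\mathcal BY\}$, and its block ranks satisfy $\sum_ir_i(r_i+1)/2\le n$.*

*The output is also nearly unbiased: $Y_0-\mathbb EY$ is positive semidefinite with trace at most $\varepsilon/2$.*

Call $(\hat z,Y_0,S_0)$ an *$\varepsilon$-solution* of (1) if $Y_0,S_0\succeq0$, $Y_0S_0=0$, and

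$$
\|P\hat z+q+\mathcal C^*Y_0\|\le\varepsilon,\qquad\|D-\mathcal C\hat z-S_0\|\le\varepsilon .
$$

A sufficiently accurate solver output $(\hat z,\hat Y)$ yields one: take $Y_0$ and $S_0$ to be the positive and negative parts of $\hat Y-(D-\mathcal C\hat z)$.

**Theorem 3.6 (Backward-stable differentiation).** *Let an $\varepsilon$-solution be given, and let $\kappa\ge2$ bound $\|P\|$, $\|P^{-1}\|$, $\|\mathcal C\|$, $\|\hat z\|$ and $\operatorname{tr}Y_0$. In $O\big(\log^2N\log\frac N\beta\log\frac{N\kappa}{\varepsilon\beta}\big)$ rounds one obtains, with probability at least $1-\beta$, data $\tilde p=(P,\tilde q,\mathcal C,\tilde D)$ and a KKT solution for $\tilde p$ such that:*

1. *$\|\tilde q-q\|\le2\varepsilon$ and $\|\tilde D-D\|\le2\varepsilon$.*
2. *$\tilde p$ is regular, and $z^\star(\tilde p)=\hat z$.*
3. *For an explicit $\delta$ with $\log(1/\delta)=O\big(\log\frac N\beta\log\frac{N\kappa}{\varepsilon\beta}\big)$, system (3) at $\tilde p$ gives*
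$$
\|\dot z_\delta-\partial z^\star(\tilde p)\dot p\|\le\varepsilon\|\dot p\|_F\quad\text{for every }\dot p .
$$

The forward output $\hat z$ is unchanged. If $p$ is itself regular, smoothness makes the result $O(\varepsilon)$-close to $\partial z^\star(p)$. More generally, the computed gradient of a smooth loss is asymptotically correct whenever the composed loss is $C^1$ near $p$, even if $z^\star$ is not.

### 3.4 Computational Properties

**Primal-dimensional systems.** Let $\mathcal LH=(WH+HW)/2$ and $\widehat{\mathcal B}H=\mathcal B(Y^{1/2}HY^{1/2})$. By the Woodbury identity, the covariance of $G_W$ is

$$
\mathcal L^{-1}-\mathcal L^{-1}\widehat{\mathcal B}^*\mathcal N^{-1}\widehat{\mathcal B}\mathcal L^{-1},\qquad \mathcal N=\delta I+\widehat{\mathcal B}\mathcal L^{-1}\widehat{\mathcal B}^*.
$$

When $\mathcal B$ is a multiple of $\mathcal C^*$, the matrix $\mathcal N/\delta$ has the dXPP form $I+\delta^{-1}\mathcal C^*\mathcal W\mathcal C$, with an adaptive weight operator $\mathcal W\succeq0$.

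**Cost of a round.** The operator $\mathcal L$ acts entrywise in an eigenbasis of $W$. In that basis, $V(W)$ is a diagonal matrix minus $\sum_{a=1}^n(\mathcal L^{-1}\widehat{\mathcal B}^*\mathcal N^{-1/2}e_a)^2$. The same factorization gives a sample of $G_W$. A round therefore costs $O(nN^3+n^2N^2+n^3)$ operations, arranged in a constant number of parallel batches of matrix operations.

**Model of computation.** We count exact real operations and treat symmetric eigendecomposition as a primitive. We do not analyze rounding errors.

## 4 Examples

Two constructions explain the form of Theorem 3.6.

### 4.1 One Penalty System Can Reverse a Gradient

Project $(3,1)$ onto

$$
\{z:\ z_1\le d_1,\ z_2\le d_2,\ z_1+z_2\le d_3\},\qquad d=\theta\,(1,3,0).
$$

At $\theta=0$ the solution is $0$, and the multipliers are $(3-t,1-t,t)$ for $t\in[0,1]$. The first multiplier stays positive for all nearby data. Hence $z_1^\star=d_1$, and the loss $z_1^\star$ has derivative $+1$ in $\theta$. Theorem 3.6 recovers this value up to $O(\varepsilon)$.

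The dXPP system weights the three rows of the constraint matrix $C$ equally. As $\delta\to0$, it returns $(C^\top C)^{-1}C^\top(1,3,0)^\top$. The first entry of this vector is $\frac13(2,-1,1)\cdot(1,3,0)=-\frac13$.

### 4.2 Forward Accuracy Is P-Hard

We adapt the circuit encoding of Dobkin et al. (1979). Given a NAND circuit with input bits $x_i$, define a cone $\mathcal K\subset\mathbb R^s$ in variables $(t,u)$. Impose $t\ge0$ and $u_i=x_it$ for the inputs. For each gate $g$ with inputs $a,b$, impose

$$
\max(t-u_a,\ t-u_b)\le u_g\le\min(t,\ 2t-u_a-u_b).
$$

By induction over the gates, $\mathcal K$ is the ray through the $0/1$ vector $v=(1,u^\star)$ of circuit values.

Let $z^\star(\theta)$ be the projection of $(\theta e_1,\theta e_1)$ onto $\mathcal K\times(-\mathcal K)$. At $\theta=0$, zero is an exact primal–dual solution, and the Clarke Jacobian is

$$
\{(av,(1-a)v)/\|v\|^2:\ a\in[0,1]\}.
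$$

Adding the two halves of any element gives $v/\|v\|^2$. Thus computing an element with entrywise error below $1/(4s)$ evaluates the circuit. Unless $\mathrm P\subseteq\mathrm{RNC}$, no polylogarithmic-depth, polynomial-work backward pass achieves this forward accuracy on all QPs.

## 5 Conclusion

With adaptive matrix weights, polylogarithmically many penalty systems take any point of a spectrahedron to an extreme point of a nearby one. This gives a backward pass with a guarantee at every input of a strongly convex semidefinite layer.

The guarantee is a backward one, the margin $\lambda_L$ is only inverse quasi-polynomial, and the constants are not tuned for implementation. We do not know whether the margin can be made inverse polynomial, or whether the dependence on $\varepsilon$ can be removed.

## A Proof of Proposition 3.1

Put $Z=Y-S$. The KKT conditions become

$$
Pz+q+\mathcal C^*Z_+=0,\qquad D-\mathcal Cz-Z_-=0.
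$$

Since $Z$ is nonsingular, its positive and negative parts are smooth near $Z$.

Work in an eigenbasis of $Z$, with positive eigenvalues $y_i$ and negative eigenvalues $-s_j$. The derivative $\dot S$ vanishes on the positive block, and $\dot Y$ vanishes on the negative block. On the mixed block,

$$
\dot Y_{ij}=\frac{y_i}{y_i+s_j}\dot Z_{ij},\qquad \dot S_{ij}=-\frac{s_j}{y_i+s_j}\dot Z_{ij}.
$$

The operator $\mathcal R$ multiplies mixed entries by $y_i/s_j$ and annihilates the rest. So $\mathcal R\succeq0$, and $\dot Y=\Lambda-\mathcal R\dot S$ for some $\Lambda\in\mathbb S_Y$. Since $\dot S=e-\mathcal C\dot z$, the linearized equations give

$$
\mathcal H\dot z+B^*\Lambda=b,\qquad B\dot z=\Pi e\Pi .
$$

Here $\mathcal H\succeq P\succ0$, and $B^*$ is injective by regularity. When $\dot p=0$, it follows that $\dot z=0$ and $\Lambda=0$, and hence $\dot Z=0$. The implicit function theorem gives a smooth branch of KKT points. By strict convexity, its primal part is $z^\star$.

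Solving the linearized equations gives $\Lambda=\Sigma^{-1}(B\mathcal H^{-1}b-\Pi e\Pi)$. Subtracting them from (3) gives $(\mathcal H+\delta^{-1}B^*B)(\dot z_\delta-\dot z)=B^*\Lambda$. Therefore

$$
\dot z_\delta-\dot z=\mathcal H^{-1}B^*(I+\Sigma/\delta)^{-1}\Lambda,
$$

and the bound follows. ∎

## B Proof of Proposition 3.2

**Trace bound.** Suppose that $Y\succeq\tau I$ on its range and $W\preceq mI$. Then $\operatorname{tr}(WH^2)\le m\|H\|_F^2\le\rho\|\Delta\|_F^2$, which means

$$
A_{Y,\Omega}\preceq M+\rho I. \tag{6}
$$

Let $k=\dim\mathbb S_Y\le m$, and let $\mu_1,\dots,\mu_k$ be the eigenvalues of $\|\mathcal B\Delta\|^2$ on $\mathbb S_Y$. Since $\mathbb E\,Q_W(G_W)=k$,

$$
\operatorname{tr}(WV(W))=k-\operatorname{tr}(MA_{Y,\Omega}^{-1})\le\sum_{i=1}^k\frac{\rho}{\rho+\mu_i/\delta}\le\min\{m,\ \nu(Y,\lambda_\ell)+1\}.
$$

The last step uses $\rho\delta/\lambda_\ell=1/m$.

The Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ gives $\operatorname{tr}W_{j+1}\le\operatorname{tr}(W_jV(W_j))$. As $\operatorname{tr}W_0\le1$, induction shows that $W_j\preceq mI$ and $\operatorname{tr}W_j\le\nu(Y,\lambda_\ell)+1$ for all $j$. Averaging gives the trace bound.

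**Variance bound.** Let $u_1,\dots,u_r$ be an orthonormal basis of the range of $Y$, and let $G_1,\dots,G_r$ be independent copies of $G_W$. The vector $\sum_iG_iu_i$ has covariance $V(W)$. It is a surjective linear image of a nondegenerate Gaussian, because $\Pi\in\mathbb S_Y$. Hence $V(W)\succ0$, and

$$
x^\top V(W)^{-1}x=\min\Big\{\sum_iQ_W(H_i):\ H_i\in\mathbb S_Y,\ \sum_iH_iu_i=x\Big\}.
$$

The right side is a minimum of affine functions of $W$, so it is concave. Thus $V(\overline W)^{-1}\succeq\frac1J\sum_{j<J}V(W_j)^{-1}$.

The logarithm is operator monotone and operator concave. Therefore

$$
\log V(\overline W)\preceq\frac1J\sum_{j<J}\log V(W_j)=\frac{\log W_J-\log W_0}{J}\preceq\frac{\log(mN)}{J}\,I\preceq(\log2)\,I .
$$

So every eigenvalue of $V(\overline W)$ is at most $2$. ∎

## C Proof of Proposition 3.3

Write $W=W_*$, and give $\mathbb S_Y$ the inner product defined by $Q_W$. Let $X_1,\dots,X_k$ be an orthonormal basis. By (5), $\sum_aX_a^2=V(W)\preceq I$, so

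$$
\sum_a\|X_aZ\|_F^2\le\|Z\|_F^2\quad\text{for every matrix }Z. \tag{7}
$$

Set

$$
\alpha=\operatorname{tr}(WH^2),\qquad \gamma=\sum_a\|HX_aW^{1/2}\|_F^2,\qquad c=\tfrac1{50}.
$$

**The test weight.** Define

$$
W'=\tfrac12W+\tfrac12(I-2cH)W(I-2cH)=W-c(HW+WH)+2c^2HWH .
$$

Use $\Omega=Y^{-1/2}W'Y^{-1/2}$ in the definition of $\Psi(Y_+)$. Then $\operatorname{tr}(\Omega Y_+)=\operatorname{tr}(W'(I+H))$. In the coordinates $\Delta=Y^{1/2}XY^{1/2}$, the form $A_{Y_+,\Omega}$ becomes

$$
Q'(X)=\operatorname{tr}\big((I+H)^{-1}XW'X\big)+K(X).
$$

Let $\sigma_1^2,\dots,\sigma_k^2$ be the eigenvalues of $Q'$ relative to $Q_W$. Since $Y_+$ and $Y$ have the same range,

$$
\Psi(Y_+)-\Psi(Y)\le\operatorname{tr}(W'(I+H))-\operatorname{tr}W-\sum_i\log\sigma_i^2 .
$$

We have $W'\succeq W/2$ and $(I+H)^{-1}\succeq I/1.1$. So $Q'\ge Q_W/2.2$, and every $\sigma_i\ge\frac23$. For $\sigma\ge\frac23$,

$$
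\sigma-1-\log\sigma=\int_1^\sigma\frac{t-1}{t}\,dt\le\tfrac34(\sigma-1)^2,
$$

which gives $\log\sigma^2\ge\sigma^2-1-\frac52(\sigma-1)^2$. Consequently

$$
\Psi(Y_+)-\Psi(Y)\le\underbrace{\operatorname{tr}(W'(I+H))-\operatorname{tr}W}_{\mathrm I}-\underbrace{\sum_i(\sigma_i^2-1)}_{\mathrm{II}}+\frac52\underbrace{\sum_i(\sigma_i-1)^2}_{\mathrm{III}}. \tag{8}
$$

We average (8) over $H$ and $-H$, which cancels all terms that are odd in $H$.

**Term I.** Its even part is $(2c^2-2c)\alpha$.

**Term II.** This equals $\sum_a(Q'(X_a)-Q_W(X_a))$. Write $(I+H)^{-1}=\Theta-H\Theta$, where $\Theta=(I-H^2)^{-1}\succeq I+H^2$. The even part of II is

$$
\sum_a\Big[\operatorname{tr}\big(\Theta X_a(W+2c^2HWH)X_a\big)-\operatorname{tr}(X_aWX_a)+2c\,\big\langle H\Theta X_aW^{1/2},\,X_aHW^{1/2}\big\rangle\Big].
$$

The first two terms contribute at least $\gamma$. For the third, apply Cauchy–Schwarz, the bound $\|\Theta\|\le1/0.99$, and (7) with $Z=HW^{1/2}$. The even part of II is therefore at least $\gamma-2.03\,c\sqrt{\alpha\gamma}$.

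**Term III.** Put

$$
F=(I+H)^{-1/2}-I,\qquad U_0=\tfrac1{\sqrt2}\big[W^{1/2},\ W^{1/2}\big],\qquad U=\tfrac1{\sqrt2}\big[W^{1/2},\ (I-2cH)W^{1/2}\big].
$$

Then $U_0U_0^\top=W$, $UU^\top=W'$, and $\|U-U_0\|_F^2=2c^2\alpha$. Define the linear maps

$$
\mathcal T_0X=\big(XU_0,\ \delta^{-1/2}\widehat{\mathcal B}X\big),\qquad \mathcal TX=\big((I+F)XU,\ \delta^{-1/2}\widehat{\mathcal B}X\big).
$$

The map $\mathcal T_0$ is an isometry, and $\|\mathcal TX\|^2=Q'(X)$. So the $\sigma_i$ are the singular values of $\mathcal T$. For a unit right singular vector $X$ belonging to $\sigma_i$, the triangle inequality gives $|\sigma_i-1|\le\|(\mathcal T-\mathcal T_0)X\|$. Hence III is at most the squared Hilbert–Schmidt norm of $\mathcal T-\mathcal T_0$.

The only nonzero component of $(\mathcal T-\mathcal T_0)X$ is $FXU_0+(I+F)X(U-U_0)$. Since $\|H\|\le0.1$, we have $F^2\preceq0.55^2H^2$ and $\|I+F\|^2\le1/0.9$. Using (7) again,

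$$
\mathrm{III}\le\big(0.55\sqrt\gamma+1.5\,c\sqrt\alpha\big)^2 .
$$

The same bound holds for $-H$.

**Combining the terms.** The averaged right side of (8) is at most

$$
-2c\alpha+7.7c^2\alpha-0.24\gamma+6.2c\sqrt{\alpha\gamma}\ \le\ -2c\alpha+48c^2\alpha\ \le\ -\frac\alpha{50}.
$$

The first inequality follows by maximizing over $\gamma\ge0$. ∎

## D Proof of Proposition 3.4

Let $k_0=\nu(Y,\lambda_\ell)$ at the start of the phase. If $k_0=0$, monotonicity of $\nu$ proves the claim. Assume $k_0\ge1$.

**Step 1: the potential is nonnegative, and truncation does not increase it.** Suppose $Y\succeq\tau I$ on its range. This holds at every iterate. It also holds just before each truncation in step 3, since $Y_\pm\succeq0.9\,Y$. By (5) and (6), the minimizer $\Omega$ in (4) satisfies $A_{Y,\Omega}\preceq M+\rho I$. Hence $\Psi(Y)\ge0$.

Let $\tilde Y=\operatorname{trunc}(Y)$, with range projector $\tilde\Pi$. Since $\tilde\Pi$ is a spectral projector of $Y$, the restriction of $A_{Y,\Omega}$ to $\mathbb S_{\tilde Y}$ is $A_{\tilde Y,\tilde\Pi\Omega\tilde\Pi}$. Also $\operatorname{tr}(\Omega\tilde Y)\le\operatorname{tr}(\Omega Y)$.

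For forms $0\prec A\preceq A'$, restriction to a subspace cannot increase $\det A'/\det A$. Indeed, each determinant factors into those of the restriction and its Schur complement, and Schur complements are monotone. Thus $\Psi(\tilde Y)\le\Psi(Y)$.

**Step 2: the initial potential is small.** Test (4) with $W=\Pi/N$. Then $\operatorname{tr}W\le1$ and $\operatorname{tr}(WH^2)\ge\|\Delta\|_F^2/(NR^2)$. With $\mu_i$ as in Appendix B,

$$
\Psi(Y)\le1+\sum_i\log\frac{\mu_i/\delta+\rho}{\mu_i/\delta+1/(NR^2)}\le1+k_0\log(\rho NR^2)+\frac{m\rho\delta}{\lambda_\ell}\le\Gamma k_0 .
$$

**Step 3: the Gaussian is large in the optimal weight.** Fix an iterate $Y$ of the phase before any abort, and put $s=\nu(Y,\lambda_{\ell+1})\le k_0$. We claim that

$$
\operatorname{tr}(W_*V(\overline W))\ge\frac{s^2}{5k_0}. \tag{9}
$$

There is an $s$-dimensional subspace of directions $H$ on which

$$
K(H)\le\frac{\lambda_{\ell+1}R^2}{\delta}\|H\|_F^2=\frac{\|H\|_F^2}{2N}.
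$$

The covariance of $G_{W_*}$ has trace $\operatorname{tr}V(W_*)\le N$, so $Q_{W_*}(H)\ge\|H\|_F^2/N$. Hence $K\le Q_{W_*}/2$ on this subspace.

Choose a basis $H_1,\dots,H_s$ of the subspace that is $Q_{\overline W}$-orthonormal and $Q_{W_*}$-orthogonal, and set $a_j=Q_{W_*}(H_j)$. Completing $(H_j)$ and $(H_j/\sqrt{a_j})$ to orthonormal bases for the respective forms shows that

$$
V(\overline W)\succeq\sum_jH_j^2,\qquad I\succeq V(W_*)\succeq\sum_jH_j^2/a_j .
$$

The first inequality gives

$$
\operatorname{tr}(W_*V(\overline W))\ge\sum_j\big(a_j-K(H_j)\big)\ge\frac12\sum_ja_j .
$$

The second, together with Proposition 3.2, gives

$$
2k_0\ge\operatorname{tr}\overline W\ge\sum_j\frac{1-K(H_j)}{a_j}\ge\sum_j\frac1{a_j}-\frac s2 .
$$

Thus $\sum_j1/a_j\le\frac52k_0$. Cauchy–Schwarz yields $\sum_ja_j\ge2s^2/(5k_0)$, which proves (9).

**Step 4: rejection loses at most half.** For symmetric $N\times N$ matrices $X_a$ and independent standard normals $g_a$, Tropp (2012) proves

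$$
\Pr\Big(\Big\|\sum_ag_aX_a\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\|\sum_aX_a^2\|}\Big).
$$

Since $V(\overline W)\preceq2I$, taking $t=1/(10\eta)$ shows that the rejection probability is at most $1/12$.

The variable $\xi=\operatorname{tr}(W_*G^2)$ is a nonnegative Gaussian quadratic form, so $\mathbb E\xi^2\le3(\mathbb E\xi)^2$. By Cauchy–Schwarz, the rejection event carries at most half of $\mathbb E\xi$. Hence

$$
\mathbb E\operatorname{tr}(W_*H^2)\ge\frac{\eta^2s^2}{10k_0}.
$$

**Step 5: summation.** Let $\Psi_t$ and $s_t$ be the values of $\Psi$ and $s$ after $t$ steps. From an abort onward, keep $\Psi_t$ constant and set $s_t=0$. The law of $H$ is symmetric, so Proposition 3.3 and Steps 1 and 4 give

$$
\mathbb E[\Psi_{t+1}\mid\text{past}]\le\Psi_t-\frac{\eta^2s_t^2}{500k_0}.
$$

The sequence $s_t$ is nonincreasing, $\Psi_T\ge0$, and $\Psi_0\le\Gamma k_0$. Summing over $t$,

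$$
\mathbb E\,s_T^2\le\frac{500\,\Gamma k_0^2}{\eta^2T}\le\frac{k_0^2}4 .
$$

Therefore $\mathbb E\,s_T\le k_0/2$. ∎

## E Proof of Theorem 3.5

There are at most $LT(J+1)$ rounds, which is the stated bound. The estimate for $\lambda_L$ follows from $\lambda_{\ell+1}=\lambda_\ell/(2NR^2m\rho)$. Every step preserves positive semidefiniteness and does not enlarge the range.

Write the output as

$$
Y=Y_0+\sum_t\Delta_t-E,
$$

where the $\Delta_t$ are the random steps and $E\succeq0$ is the sum of the truncated parts. The $\Delta_t$ are bounded martingale differences. At most $N$ nonzero eigenvalues are ever removed, so $\operatorname{tr}E\le2\tau N=\varepsilon/2$. This proves the statement about $\mathbb EY$, and also $\|\mathcal BE\|\le\varepsilon/2$.

Each of the following three failures has probability at most $\beta/3$.

1. *The algorithm aborts.* The trace of $Y$ is a nonnegative supermartingale that starts at or below $1$. It exceeds $R=3/\beta$ with probability at most $\beta/3$.
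2. *The residual is large.* In phase $\ell$, $\mathbb E\|\mathcal B\Delta_t\|^2\le\delta_\ell\eta^2m\le\lambda_\ell$. Orthogonality of martingale differences gives $\mathbb E\|\sum_t\mathcal B\Delta_t\|^2\le2T\lambda_0=\beta\varepsilon^2/12$. By Markov's inequality, this sum has norm above $\varepsilon/2$ with probability at most $\beta/3$.
3. *There is no abort, but $\nu(Y,\lambda_L)\ge1$.* Iterating Proposition 3.4 bounds this probability by $m2^{-L}\le\beta/3$.

Outside these events, items 1 and 2 of the theorem hold. Injectivity of $\mathcal B$ on $\mathbb S_Y$ then gives extremality, and $\sum_ir_i(r_i+1)/2=\dim\mathbb S_Y\le n$. ∎

## F Proof of Theorem 3.6

Run Algorithm 1 on $\mathcal B=\mathcal C^*/\kappa$ and $Y_0/\kappa$, with accuracy $\varepsilon/\kappa^2$. Let $Y$ be $\kappa$ times its output, with range projector $\Pi$. On the event of Theorem 3.5,

$$
\|\mathcal C^*(Y-Y_0)\|\le\varepsilon,\qquad \operatorname{tr}Y\le\frac{3\kappa}\beta,\qquad \|\mathcal C^*\Delta\|^2\ge\lambda_L\|\Delta\|_F^2\ \text{ on }\mathbb S_Y .
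$$

Define

$$
S=S_0+\varepsilon(I_N-\Pi),\qquad \tilde D=\mathcal C\hat z+S,\qquad \tilde q=-P\hat z-\mathcal C^*Y .
$$

Item 1 follows from the triangle inequality.

Since $\operatorname{range}Y\subseteq\operatorname{range}Y_0$, we have $S_0\Pi=0$. Therefore $YS=0$, and $S\succeq\varepsilon I$ on $\ker Y$. So $(\hat z,Y,S)$ solves (2) for $\tilde p$ and satisfies both regularity conditions. This proves item 2.

For item 3, the quantities in Proposition 3.1 satisfy

$$
\|\mathcal R\|\le\frac{3\kappa}{\beta\varepsilon},\qquad \|\mathcal H\|\le\kappa+\frac{3\kappa^3}{\beta\varepsilon},\qquad \|\mathcal H^{-1}\|\le\kappa,\qquad\|B\|\le\kappa,\qquad \|\Sigma^{-1}\|\le\frac{\|\mathcal H\|}{\lambda_L}.
$$

Moreover, $\|b\|$ and $\|e\|_F$ are at most a fixed power of $\kappa/(\beta\varepsilon)$ times $\|\dot p\|_F$. The error in Proposition 3.1 is therefore at most

$$
\delta\,\lambda_L^{-2}\Big(\frac{\kappa}{\beta\varepsilon}\Big)^{c_0}\|\dot p\|_F
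$$

for an absolute constant $c_0$. Choosing $\delta=\varepsilon\lambda_L^2(\beta\varepsilon/\kappa)^{c_0}$ gives item 3. ∎
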